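# Agnostic Active Learning Beyond Covers: Query Complexity as Minimax Label Complexity

Claude

*Autonomous unpublished manuscript*

The note [Covers 14] bounds the label complexity of an epoch-based active learner by covering numbers local to its version spaces. It suggests that such local complexities should also give lower bounds. This paper shows that agnostic label complexity depends on more than covers, even in the worst case over data distributions.

For every nonconstant $F:\{0,1\}^n\to\{0,1\}$ we construct a finite class whose distribution-free minimax label complexity is
$$R(F)/\epsilon\quad\text{up to a factor }\operatorname{polylog}(n).$$
Here $R(F)$ is the randomized query complexity of $F$. The accuracy $\epsilon$ and the noise bound $\nu$ depend only on $n$, and learners may be improper. The correspondence also preserves the number of rounds of interaction, up to an additive constant. With another choice of parameters, the construction gives two separations, for a small absolute constant $c>0$ and infinitely many $\epsilon\to0$.

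1. Two classes can have nearly the same worst-case local metric entropies, VC dimension and realizable label complexity, while their agnostic label complexities differ by a factor $\epsilon^{-c}$ (Corollary 13).
2. For every $r\le\epsilon^{-c}$ there is a class on which every agnostic learner with $r$ epochs needs $\epsilon^{-c}$ times as many labels as a learner with $r+7$ epochs (Corollary 14).

The classes and the noise bound in these statements depend on $\epsilon$.

## 1 Definitions

**Data distribution and labels:** The space $\mathcal X$ is finite. Examples have distribution $\mathcal D$, and $\eta(x)$ is the probability that $x$ is labeled $+1$. Each label request at $x$ returns an independent label.

**Hypothesis class:** We identify a classifier with the set of points it labels $+1$. For $S\subseteq\mathcal X$ put
$$\operatorname{gain}(S)=\sum_{x\in S}\mathcal D(x)(2\eta(x)-1),$$
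so that $\operatorname{err}(S)=\operatorname{err}(\emptyset)-\operatorname{gain}(S)$. A class $\mathcal H$ has VC dimension $d$ and star number $\mathfrak s$. The latter is the largest size of a set on which $\mathcal H$ realizes some labeling together with all its one-point changes [Hanneke, Yang 15].

**Label complexity:** A *round* is a batch of requests chosen before any of their answers is seen. Let $\Lambda^r(\mathcal H,\epsilon,\nu)$ be the least label budget of an $r$-round learner with the following guarantee. For **every** $(\mathcal D,\eta)$ with $\min_{h\in\mathcal H}\operatorname{err}(h)\le\nu$, with probability at least $3/4$, its output has error at most $\min_{h\in\mathcal H}\operatorname{err}(h)+\epsilon$. The output need not lie in $\mathcal H$, and computation is free. Write $\Lambda=\Lambda^\infty$.

**Local covers:** Let $\rho(h,h')=\Pr_{\mathcal D}(h(x)\ne h'(x))$. Let $\mathcal N(\alpha,W,\rho)$ be the least number of $\rho$-balls of radius $\alpha$, with arbitrary centers, that cover $W$. The worst-case local covering numbers are
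$$\mathcal N^*(\mathcal H,\alpha,e)=\max_{\mathcal D,\eta}\ \mathcal N\big(\alpha,\{h\in\mathcal H:\operatorname{err}(h)\le e\},\rho\big).$$
The sets being covered include all sets of near-optimal hypotheses. Taking deterministic labels, they also include all balls.

**Query complexity:** $R^r(F)$ is the least worst-case number of bits read by a randomized $r$-round algorithm that computes $F$ with error at most $1/3$ on every input. Write $R=R^\infty$.

### 1.1 Role of Unlabeled Data

Unlabeled data is free, so we let the learner know $\mathcal D$ and query any point in its support. This only strengthens the lower bound.

The upper bound is proved for accuracy $\epsilon/2$ and noise $2\nu$. A learner that does not know $\mathcal D$ can therefore run it on an empirical distribution within total variation distance $\epsilon/10$ of $\mathcal D$. So the results also hold in the usual model with an unlimited unlabeled pool.

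## 2 Classes That Encode a Query Problem

### 2.1 Outline and Motivation

For nontrivial classes and small $\epsilon,\nu$, the known general bounds are, up to logarithms,
$$\frac{d\nu^2}{\epsilon^2}+\min\Big\{\mathfrak s,\frac1\epsilon\Big\}\ \lesssim\ \Lambda\ \lesssim\ \frac{d\nu^2}{\epsilon^2}+d\min\Big\{\mathfrak s,\frac1\epsilon\Big\}.$$
See [Hanneke, Yang 15] for the left side and [Hanneke 25] for the right. Local covering numbers are a natural candidate for closing the remaining gap of a factor $d$. We show that all of randomized query complexity fits inside that gap.

The domain consists of $K$ blocks, and each hypothesis is a sparse subset of one block. In the hard instance, one block contains a hypothesis and the others contain decoys. The locations of the positive points in a block encode several inputs to $F$. The values of $F$ on these inputs form a *key*. A hypothesis has many points on lines whose slope is the key, and a decoy does not. Reading an input bit costs about $L$ labels, so examining all the blocks costs about $KL\cdot R(F)$.

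For one fixed marginal, such an embedding is not difficult. The work lies in making the strategy succeed under every marginal and every allowed noise pattern. An adversary has three ways to hide the key.

- It can delete most of a block. We arrange that if too little remains for decoding, the learner can afford to label all that remains.
- It can choose a marginal under which hypotheses are unusually sparse. We take a random subfamily, so that only a few hypotheses are affected by any one marginal.
- It can flood the encoding with false positives. Only a few blocks can be flooded within the noise bound, and we provide a more expensive route to the key for those blocks.

Several ingredients come from earlier work. Hiding a key in a locally decodable code was used by [Feldman 09] for a computational separation under the uniform distribution. Using values of $F$ as an address resembles the cheat sheets of [Aaronson, Ben-David, Kothari 16]. Round hierarchies were transferred from decision trees to property testing by [Canonne, Gur 17]. For a fixed marginal, [Price, Zhou 23] show that approximating the optimal label complexity to better than a logarithmic factor is NP-hard. We know of no earlier embedding of query complexity into the distribution-free minimax problem.

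### 2.2 Preliminaries

Fix a power of two $n$, larger than an absolute constant, and an integer $v$ with $2\le v\le\log_2n$. A function of fewer bits is padded with unused bits. Throughout, $o(1)$ refers to $n\to\infty$, uniformly in $v$ and $F$, and $\tilde O$ hides fixed powers of $\log n$.

Take fields $\mathbb F,\mathbb K$ of characteristic two and sets $\Sigma,\Omega$ with
$$|\mathbb F|=q=n^{16},\quad N=q^v,\quad |\Sigma|=n^4,\quad |\mathbb K|=N^{20},\quad |\Omega|=N^5.$$
Put
$$g=n^3,\quad K=\frac{N^2}{n^5},\quad L=|\Sigma||\mathbb K||\Omega|,\quad p=\frac1{|\mathbb K||\Omega|}=\frac{n^4}{L},\quad M=2^{n^6}.$$

A *block* is a copy of $B=\mathbb F^v\times[N]\times\Sigma\times\mathbb K\times\Omega$, whose points are written $(u,\lambda,\sigma,k,\omega)$. Fixing $u$ gives a *component*, fixing $\lambda$ gives a *layer*, and fixing both gives a *column* of $L$ points. The space $\mathcal X$ consists of $K$ disjoint blocks. Set
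$$\epsilon=\frac1{100KL},\qquad \nu=\frac{200}{L},\qquad \ell=\log_2|\mathcal X|=\Theta(v\log n).$$

Fix an injection $u\mapsto\bar u$ from $\mathbb F^v$ to $\mathbb K$. For $s\in\mathbb K$, the *shear* $T_s$ is the permutation that replaces $k$ by $k+s\bar u$. A *tube of slope $s$* consists of the points of one layer that share a value of $k-s\bar u$. A tube has at most $N^7$ points. Two points in the same layer and different components lie in exactly one common tube.

#### 2.2.1 The Outer Code

Fix $\Gamma\subseteq\mathbb F$ of size $\lceil n^{2/v}\rceil$. Choose $n\ell\log_2|\mathbb K|\le n^2$ *message positions* in $\Gamma^v$. Let $\mathcal P$ be the set of polynomials on $\mathbb F^v$ of individual degree at most $2|\Gamma|-2$ that take values in $\{0,1\}$ at these positions. There are at most $(2|\Gamma|)^v\le n^4$ coefficients, so $|\mathcal P|\le2^{n^5}$.

Read the message of $P\in\mathcal P$ as $\log_2|\mathbb K|$ batches of $\ell$ inputs to $F$. Each batch gives one bit, the XOR of its $\ell$ values of $F$. Together these bits define $\operatorname{key}_F(P)\in\mathbb K$.

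The first lemma says that the key is hard to guess. It combines the multiquadratic extension argument of [Aaronson, Wigderson 09] with a product argument in the style of [Nisan, Rudich, Saks 99].

**Lemma 1.** *Let $t=R^r(F)$. There is a distribution on $P\in\mathcal P$ with the following property. For every $r$-round algorithm that evaluates $P$ at fewer than $t$ points, the pair (its view, $\operatorname{key}_F(P)$) is within total variation distance $o(1)$ of the pair (its view, an independent uniform element of $\mathbb K$).*

*Proof.* By the minimax theorem, there is a distribution $\pi$ on $\{0,1\}^n$ under which every deterministic $r$-round algorithm with fewer than $t$ queries errs with probability more than $1/3$. Draw the inputs independently from $\pi$. Then draw $P$ uniformly among the elements of $\mathcal P$ with this message.

We first replace evaluations of $P$ by queries to the message. For $Y\subseteq\mathbb F^v$, call a message position $y$ *free* if some polynomial of the allowed degree vanishes on $Y$ and at all other message positions, but not at $y$. Let $S(Y)$ be the set of positions that are not free. It grows with $Y$.

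We claim that $|S(Y)|\le|Y|$. Evaluation identifies the polynomials of individual degree less than $|\Gamma|$ with $\mathbb F^{\Gamma^v}$. Those vanishing on $Y$ form a subspace of codimension at most $|Y|$, which is identically zero in at most $|Y|$ coordinates. For any other position $y$, take a member of the subspace that is nonzero at $y$ and multiply it by the Lagrange polynomial of $y$ on $\Gamma^v$. The product shows that $y$ is free.

Adding multiples of these products changes the free message bits without changing $P|_Y$. So the law of $P|_Y$, given the message, depends only on the bits in $S(Y)$. We can therefore simulate each round by querying the enlarged set $S(Y)$ and sampling the new evaluations from their conditional law. The simulation reads fewer than $t$ bits in $r$ rounds.

Fix its randomness. For a partial assignment $z$ to one input, put $V_0(z)=|\mathbb E_\pi[(-1)^F\mid z]|$. Let $V_i(z)$ be the largest expected final value of $V_0$ achievable in $i$ more rounds, with fewer than $t$ bits read in total. The choice of $\pi$ gives $V_r(\emptyset)\le1/3$.

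Given any transcript, the inputs remain independent. Hence, for any set $I$ of inputs, the product of their values $V_{r-i}$ after round $i$ is a supermartingale. (For $r=\infty$, use $t$ rounds.) The XOR of $F$ over $I$ therefore has expected absolute conditional bias at most $3^{-|I|}$. Every nonzero parity of the key involves at least $\ell$ inputs. Summing over parities bounds the total variation distance by $|\mathbb K|3^{-\ell}\le(2/3)^\ell$. ∎

The second lemma recovers the key from a heavily damaged encoding. It adapts the local list decoder of [Sudan, Trevisan, Vadhan 01]. Put $\theta=1/4000$.

**Lemma 2.** *Let $\mathcal U\subseteq\mathbb F^v$ be a known set with $|\mathcal U|\ge N/n^5$, and let $1\le\kappa\le n^4$. Suppose each $u\in\mathcal U$ has a list $\operatorname{List}(u)\subseteq\mathbb F$ of size at most $n^4$. There is an $(r+1)$-round decoder that reads $\tilde O(\kappa n^{2/v}R^r(F))$ lists and outputs $O(\kappa)$ elements of $\mathbb K$, with the following guarantee.*

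*Suppose the average list size is at most $\kappa$, and $P\in\mathcal P$ satisfies $P(u)\in\operatorname{List}(u)$ on at least a $\theta$ fraction of $\mathcal U$. Then the output contains $\operatorname{key}_F(P)$ with probability $1-O(1/n)$.*

*Proof.* Draw $u_0\in\mathbb F^v$ uniformly. For each message position $y$, draw $\tau_y\in\mathbb F\setminus\{0\}$ and $e_2\in\mathbb F^v$ uniformly. Choose $e_1$ so that the curve
$$c_y(\tau)=y+\tau e_1+\tau^2e_2$$
passes through $u_0$ at $\tau_y$. For each $y$, the pair $(e_1,e_2)$ is uniform and independent of $\tau_y$. So the points $c_y(\tau)$ with $\tau\ne0$ are uniform and pairwise independent. The polynomial $P\circ c_y$ has degree at most $\Delta:=4v|\Gamma|\le n^2$.

Let $I_y=\{\tau\ne0:c_y(\tau)\in\mathcal U\}$. Apply Chebyshev's inequality to $|I_y|$, to the number of lists on $I_y$ that contain the value of $P$, and to the total list size on $I_y$. Except with probability $O(n^9/q)$, we obtain:

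- $|I_y|\ge n^{11}/4$;
- $P\circ c_y$ agrees with the lists on at least a $\theta/4$ fraction of $I_y$;
- the total list size on $I_y$ is at most $4\kappa|I_y|$.

Call a univariate polynomial of degree at most $\Delta$ *popular* if it agrees with the lists on at least a $\theta/16$ fraction of $I_y$. There are fewer than $\kappa'=\lceil128\kappa/\theta\rceil$ popular polynomials. Otherwise, since two graphs share at most $\Delta$ points, the total list size would be at least $8\kappa|I_y|-\kappa'^2\Delta>4\kappa|I_y|$. Except with probability $\kappa'\Delta/(q-1)$, no other popular polynomial agrees with $P\circ c_y$ at $\tau_y$.

To *examine* $y$, read the lists at $O(\Delta\ell)$ random elements of $I_y$, and keep the polynomials with empirical agreement at least $\theta/8$. There are $q^{\Delta+1}$ polynomials in all. By Hoeffding's inequality, except with probability $2^{-\ell}$, we keep $P\circ c_y$ and keep only popular polynomials. All these events hold for every position with probability $1-O(1/n)$.

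In its first round, the decoder examines one position $y$. It records the values $f(\tau_y)$ of at most $\kappa'$ kept polynomials $f$. One of these values is $P(u_0)$.

For each recorded value $a$, in parallel, it computes a key by running the optimal $r$-round algorithm for $F$ on each input, $O(\ell)$ times with a majority vote. To answer a query to position $y$, it examines $y$ and returns $f(0)$, where $f$ is the kept polynomial with $f(\tau_y)=a$. If this does not define a bit, it returns $0$. For $a=P(u_0)$, all the answers are correct. ∎

#### 2.2.2 The Inner Code, Patterns and Decoys

An *address* is a function $\phi:[N]\to\Sigma$. For each $a\in\mathbb F$ we will fix a list $\Phi_a$ of $2^{4\ell}$ addresses. A *draw for $P$* consists of the following independent choices.

- Each component $u$ gets a uniform address $\phi_u\in\Phi_{P(u)}$ and a uniform *group* $\gamma(u)\in[g]$.
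- Each pair $(\lambda,\gamma)$ gets a set $W_{\lambda,\gamma}\subseteq\mathbb K$, containing each element independently with probability $1/|\mathbb K|$.
- Each point of $B$ is *marked* with probability $1/|\Omega|$.

A point is *live* if it is marked and $\sigma=\phi_u(\lambda)$. The *pattern* of the draw is the set of live points with $k\in W_{\lambda,\gamma(u)}$.

The *core* is obtained from the pattern by emptying every column that contains two or more of its points, and every layer with $\sum_\gamma|W_{\lambda,\gamma}|>2g$. So a core sheared by $T_s$ has at most one point per column, and within each layer it lies in at most $2g$ tubes of slope $s$.

Given the addresses and groups, any point with $\sigma=\phi_u(\lambda)$ satisfies
$$p/8\ \le\ \Pr(\text{the point is in the core})\ \le\ p. \tag{1}$$
For the lower bound, require that $W_{\lambda,\gamma(u)}=\{k\}$, that $\omega$ is the only mark above $(u,\lambda,\sigma,k)$, and that the other sets of the layer have total size less than $2g$. These independent events have probabilities at least $1/(e|\mathbb K|)$, $1/(e|\Omega|)$ and $1-1/g$.

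A *decoy for $P$* is generated like a pattern, except that each component has its own independent sets $W_{\lambda,u}$.

Let $Z$ be a subset of a component. Define $\zeta(\phi,Z)$ as the probability that a decoy with address $\phi$ in that component misses $Z$. Call $\phi$ *typical for $Z$* if
$$\frac{|Z|}{2L}\le p\,\big|\{x\in Z:\sigma=\phi(\lambda)\}\big|\le\frac{3|Z|}{2L}.$$

**Lemma 3.** *The lists $\Phi_a$ can be chosen so that both of the following hold.*

*(a) If $S\subseteq[N]\times\Sigma$ and $|S|\le n^4$, then at most $|S|$ entries of all the lists together have graphs that meet $S$ in $7\ell$ or more points.*

*(b) Consider the functions $\mathbf 1(\phi(\lambda)=\sigma)$, $\zeta(\phi,Z)$ and $\mathbf 1(\phi\text{ is typical for }Z)$, for all $\lambda,\sigma,Z$. The average of each over each $\Phi_a$ is within $\xi:=2^{-\ell}$ of its average over all addresses.*

*Proof.* Choose the at most $2^{5\ell}$ entries independently and uniformly.

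For (a), one entry qualifies with probability at most $\binom{|S|}{7\ell}|\Sigma|^{-7\ell}\le2^{-7\ell}$. So at least $|S|$ entries qualify with probability at most $2^{-2\ell|S|}$. There are at most $2^{\ell i}$ sets of size $i$, and the union bound over $i\ge1$ is $o(1)$.

For (b), there are at most $2^{|\mathcal X|}$ pairs of a function and a list. By Hoeffding's inequality, each fails with probability at most $2\exp(-2|\mathcal X|^2)$. ∎

### 2.3 The Classes

Call $U\subseteq B$ *even* if $|U|\ge KL$ and its nonempty intersections with components have sizes within a factor of two of each other. Let $N_U$ be the number of these intersections, let $mL$ be the smallest of their sizes, and put $\mu=mN_U$. Then
$$\mu L\le|U|\le2\mu L,\qquad \mu\ge\frac K2,\qquad m\ge\frac N{2n^5},\qquad N_U\ge\frac N{n^5}. \tag{2}$$
A set $A$ is *regular for $U$* if $A\cap U$ has between $m/32$ and $6m$ points in all but at most $n^7$ of the components that meet $U$.

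**Lemma 4.** *One can fix $M$ draws for each $P\in\mathcal P$ so that all of the following hold.*

*(a) For every even $U$, at most $|B|$ draws have a sheared core that is irregular for $U$.*

*(b) For every $S\subseteq B$ with $|S|\le N^4$, at most $|S|$ draws have a sheared core with $n^7$ or more points in $S$.*

*(c) Fix any $P$, any shear and any partial labeling of $B$. The fraction of draws for $P$ whose sheared pattern agrees with the labeling is within $M^{-1/3}$ of the probability for a fresh draw. The same holds for cores.*

*Proof.* Make all draws independently. There are at most $2^{2n^6}$ pairs of a draw and a shear. We use the fact that, for independent events with total probability $\beta$, at least $i$ occur with probability at most $\beta^i$.

(a) Fix $U$, a draw and a shear. Let $Z$ be a nonempty intersection of $U$ with a component. For a uniform address, the quantity in the definition of typicality is a sum of independent $[0,1]$ variables, one per layer, with mean $|Z|/L\in[m,2m]$. By the Chernoff bound and Lemma 3(b), $\phi_u$ is atypical with probability at most $2\xi$. So more than $n^7$ components have atypical addresses with probability at most $(2N\xi)^{n^7}\le2^{-n^7}$.

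Now condition on the addresses and groups. The number of points of the sheared core in $Z$ is a sum of independent indicators, one per layer. If $\phi_u$ is typical, (1) puts the mean in $[m/16,3m]$. The count then lies in $[m/32,6m]$ except with probability $2e^{-m/128}$.

Thus the sheared core is irregular with probability at most $2^{1-n^7}$. The expected number of bad draws is below $1/8$, so $|B|$ of them are bad with probability at most $8^{-|B|}$. Take a union bound over the $2^{|B|}$ sets $U$.

(b) A qualifying sheared core requires $n^7$ marks among $|S|$ given points. This has probability at most $(|S|/|\Omega|)^{n^7}\le N^{-n^7}$. The expected number of qualifying draws is therefore below $|\mathcal X|^{-2}$. So $|S|$ draws qualify with probability at most $|\mathcal X|^{-2|S|}$. Take a union bound over nonempty $S$.

(c) There are at most $2\cdot3^{|B|}|\mathcal P||\mathbb K|$ conditions. Each fails with probability at most $2\exp(-2M^{1/3})$. ∎

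None of the choices so far depends on $F$. We define
$$\mathcal H_F=\big\{\,T_{\operatorname{key}_F(P)}(A_0)\text{ placed in block }j\ :\ j\in[K],\ P\in\mathcal P,\ A_0\text{ the core of a fixed draw for }P\,\big\}.$$

### 2.4 Analysis: Covering Numbers

**Theorem 5.** *For all $F,F'$ and all $\alpha,e\ge0$,*
$$\mathcal N^*(\mathcal H_{F'},\alpha,e)\le\frac1\epsilon\,\mathcal N^*(\mathcal H_F,\alpha,e),\qquad d(\mathcal H_{F'})=O\big(d(\mathcal H_F)+\log(1/\epsilon)\big).$$
*Every $\mathcal H_F$ also satisfies $d\nu^2/\epsilon^2\le1/\epsilon$, $\ \mathfrak s=\Omega(1/\epsilon)$ and $\Lambda(\mathcal H_F,\epsilon,0)=\Omega(1/\epsilon)$.*

*Proof.* Let each shear act on all blocks. Then $\mathcal H_{F'}\subseteq\bigcup_{s\in\mathbb K}T_s(\mathcal H_F)$. This is a union of $|\mathbb K|\le1/\epsilon$ copies of $\mathcal H_F$ under permutations of $\mathcal X$. The first inequality follows, and the second follows from Sauer's lemma.

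Next, $d\le\log_2|\mathcal H_F|\le3n^6$ and $\nu/\epsilon=O(K)$, which give $d\nu^2/\epsilon^2\le KL$.

Finally, choose one column in each block. Every hypothesis contains at most one of these $KL$ points. By (1), Lemma 3(b) and Lemma 4(c), each of the points belongs to some hypothesis. So all singletons are realized, and $\mathfrak s\ge KL-1$. Under the uniform distribution on these points, each has mass $100\epsilon$. A realizable learner must then identify the positive point, which takes $\Omega(KL)$ queries. ∎

## 3 A Lower Bound from Decoys

The hard instance has a uniform marginal and deterministic labels, so we may assume that no query is repeated.

We first record that $Q$ adaptive queries to independent decoys satisfy
$$\mathbb E[\text{number of positive answers}]\le2Qp. \tag{3}$$
To see this, condition on the addresses, and call the points with given $(u,\lambda,\sigma,k)$ a *fiber*. The fibers are independent. In a fiber with no positive answer so far, a new query is positive with probability at most $p$. After the first positive answer, the rest of that fiber contains at most one positive point in expectation.

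### 3.1 Analysis: One Block

**Lemma 6.** *Let $t=R^r(F)$, and draw $P$ as in Lemma 1. Label a block either by a decoy for $P$, or by the pattern of a uniformly chosen fixed draw for $P$, sheared by $\operatorname{key}_F(P)$. For any $r$-round tester with $Q\le tL/100$ queries, the two distributions of the transcript are within total variation distance $1/10$.*

*Proof.* We may assume that the tester is deterministic. Write $s=\operatorname{key}_F(P)$. We compare the decoy first with a fresh draw, and then with the fixed draws.

*Step 1: a coupling.* Use the same $P$, addresses and marks in both experiments. This is allowed because the law of the marks is invariant under shears. Choose the groups independently of the decoy.

A live query reads the bit $\mathbf 1(k\in W_{\lambda,u})$ in the decoy, and the bit $\mathbf 1(k-s\bar u\in W_{\lambda,\gamma(u)})$ in the sheared pattern. Run the tester on the decoy. When a pattern bit is first needed, set it equal to the decoy bit being read. That decoy bit has not been read before, so the pattern bits get the correct independent law.

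The two experiments give the same answers unless there is a *collision*. This is a pair of queried points, one positive and the other live, that lie in a common tube of slope $s$ and in different components of the same group. We bound its probability in the decoy experiment.

*Step 2: simulating the decoy.* Order the queries within each round. A component is *opened* when a query in it is positive, or when it receives more than $L/2$ queries. The *view* consists of the transcript, together with $P(u)$ and all the labels of each opened component $u$.

Let $\zeta_a(Z)$ be the average of $\zeta(\phi,Z)$ over $\Phi_a$, and let $\zeta(Z)$ be its average over all addresses. Suppose $Z$ is the set already queried in an unopened component $u$, and $|Z|<L/2$. Given $P$ and the view, a new query $x$ there is negative with probability $\zeta_{P(u)}(Z\cup\{x\})/\zeta_{P(u)}(Z)$.

A simulator uses $\zeta(Z\cup\{x\})/\zeta(Z)$ instead. When a component is opened, the simulator evaluates $P(u)$ and samples the component from its true conditional law. Since $\zeta(Z)\ge1-|Z|/L\ge1/2$, Lemma 3(b) shows that the two ratios differ by at most $4\xi$. So the joint law of $P$ and the view changes by at most $4\xi Q=o(1)$.

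The simulator decides which components open in a round before making that round's evaluations of $P$. It therefore uses $r$ rounds. Each query opens a component by a positive answer with probability at most $2/L$, and at most $2Q/L$ components open by the query limit. The expected number of openings is thus at most $4Q/L\le t/25$.

Stop the simulator if a round would bring the number of openings to $t$ or more. This has probability at most $1/25$. By Lemma 1, the key is within $o(1)$ of being uniform and independent of the stopped view.

*Step 3: counting collisions.* Except with probability $N^2/\ell!=o(1)$, every column of the decoy has positive points in at most $\ell$ fibers. Consider a view with fewer than $t$ opened components, whose columns all have this property. The positive point of a collision lies in an opened component. Two opened components share a group with probability at most $t^2/g$.

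For $s'\in\mathbb K$, let $b(s')$ count the pairs $(x,u)$ of the following kind: $x$ is a queried point in an unopened component, and $u$ is an opened component with a positive point in the tube of slope $s'$ through $x$. These counts are determined by the view, and $\sum_{s'}b(s')\le Qt\ell$.

Given $P$ and the view, an unopened component is conditioned only on an event of probability at least $1/2-\xi$. So any given point of it is live with probability at most $6/(|\Sigma||\Omega|)$. The conditional probability of a collision is therefore at most
$$\min\Big\{1,\ \frac{t^2}g+\frac{6\,b(s)}{g|\Sigma||\Omega|}\Big\}.$$
This is a bounded function of the view and the key. By Step 2, up to $o(1)$ we may average it over a uniform key. The average is at most
$$\frac{t^2}g+\frac{6Qt\ell}{gL}=O(\ell/n).$$
Including the views excluded above, a collision has probability at most $1/25+o(1)$.

*Step 4: the fixed draws.* By (3), the decoy gives more than $n^5$ positive answers with probability at most $1/50$. The tester has at most $(Q+1)^{n^5}\le2^{\ell n^5}$ other transcripts. By Lemma 4(c), passing from a fresh draw to a fixed draw changes their probabilities by at most $2^{\ell n^5}M^{-1/3}=o(1)$ in total. The distance is therefore at most $1/25+1/50+o(1)$. ∎

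### 3.2 Analysis: All Blocks

**Theorem 7.** *For every nonconstant $F$ and $1\le r\le\infty$,*
$$\Lambda^r(\mathcal H_F,\epsilon,\nu)\ \ge\ \frac{R^{r+1}(F)}{4\cdot10^5\,\epsilon}.$$

*Proof.* Let $t=R^{r+1}(F)$, and suppose that an $r$-round learner succeeds with budget at most $tKL/4000$. Let $\mathcal D$ be uniform on $\mathcal X$.

In the *null* experiment, the blocks are labeled by independent decoys, as in Lemma 6 with $r+1$ rounds. In the *planted* experiment, a uniformly random block $J$ instead gets the second labeling of that lemma.

After the learner returns a set $G$, use one more round to query a uniformly random unqueried point of $G$, if there is one. Let $\mathcal V$ be the event that this answer is positive, or that the learner received at least $N^2/100$ positive answers.

In the null experiment, (3) bounds the learner's expected number of positive answers by $tKn^4/2000\le N^2/2000$. The last query is positive only if it is marked. So $\Pr(\mathcal V)\le1/20+1/|\Omega|$. Also, block $J$ receives more than $tL/100$ queries with probability at most $1/20$.

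Fix $J$ and the other blocks, and stop the process before it exceeds $tL/100$ queries in block $J$. Apply Lemma 6 to the event that the process is stopped or $\mathcal V$ occurs. This gives, in the planted experiment,
$$\Pr(\mathcal V)\le\tfrac1{20}+\tfrac1{20}+\tfrac1{10}+o(1). \tag{4}$$

Now let $Y$ be the positive set in the planted experiment, and let $A\subseteq Y$ be the planted hypothesis. A decoy or fresh pattern has expected size $N^2$. By Lemma 4(c), $\mathbb E|Y|\le(K+1)N^2$. So $\operatorname{err}(A)\le|Y|/|\mathcal X|\le\nu$ with probability at least $0.99$. By Lemma 4(a) with $U=B$, we have $|A|\ge N^2/40$ with probability $1-o(1)$.

When both events hold, a successful output satisfies
$$|G\cap Y|-|G\setminus Y|\ge|A|-\epsilon|\mathcal X|>N^2/100.$$
If the learner saw fewer than $N^2/100$ positive points, the unqueried part of $G$ is then nonempty and has a positive majority. Hence $\Pr(\mathcal V)\ge0.98\cdot\frac34\cdot\frac12$, contradicting (4). ∎

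## 4 Learning Under Every Marginal

### 4.1 Preliminaries

Fix any $(\mathcal D,\eta)$ with optimal error at most $2\nu$. Let $A\in\mathcal H_F$ be optimal, and let $j^*$ be its block. Below, $C$ is a large absolute constant and "w.h.p." means with probability $1-O(1/n)$.

**Light points:** Discard all points of mass less than $\epsilon/(20N^2)$. They are never queried. Since $|A|\le N^2$, they contribute at most $\epsilon/20$ to $\operatorname{gain}(A)$.

**Probes:** To *probe* a point, request $C\ell$ labels there. Put the point in a set $E$ if at least $3/16$ of them are positive. A probed point of $E$ is called *found*.

To *refine* a found point, use $O(\ell K^2)$ further labels to obtain an estimate $\hat\eta$ with accuracy $\delta=\epsilon/(720\nu)$. Let $E^+=\{x\in E:\hat\eta(x)\ge\frac12+2\delta\}$.

Each point is probed and refined at most once, so we may regard all outcomes as drawn in advance. We condition on the event, which holds w.h.p., that all estimates are accurate and that on the retained points
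$$\{\eta\ge1/4\}\subseteq E\subseteq\{\eta\ge1/8\}.$$
Then
$$\mathcal D(E\setminus A)\le16\nu,\qquad |E|\le N^2+320N^2\nu/\epsilon\le N^4. \tag{5}$$
Each point of $E^+$ has positive gain, which $\hat\eta$ estimates within a factor of two.

A retained point outside $E^+$ with positive gain has $\frac12<\eta<\frac12+3\delta$. Every classifier errs on such a point with probability at least $1/3$, so these points have mass at most $6\nu$. Their total gain is therefore at most
$$36\delta\nu=\epsilon/20. \tag{6}$$

**Parts:** Divide the retained points into classes according to the dyadic range of their mass. Divide each class again according to the dyadic range of the number of points it has in the given point's component. This produces at most $2\ell^2$ *parts*.

In a part $U$, all masses lie in some interval $[w,2w]$. Write $U_j$ for the portion of $U$ in block $j$. If $|U_j|\ge KL$, call the block *large*. Then $U_j$ is even, and we write $m_j,\mu_j$ for its parameters. Call the other blocks *small*. Put $\epsilon'=\epsilon/(100\ell^2)$.

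**Irregular hypotheses:** Let $\mathcal I$ consist of the hypotheses that lie in a large block $j$ and are irregular for $U_j$. Computing $\mathcal I$ requires no labels. By Lemma 4(a), $|\mathcal I|\le|\mathcal X|<L^{3/2}$.

Let $\mathcal I_S$ be the members of $\mathcal I$ that contain a set $S$. Let $\operatorname{Pred}(S)$ be the set of points that lie in at least an $L^{-1/2}$ fraction of $\mathcal I_S$, taken to be empty if $\mathcal I_S$ is. Then $|\operatorname{Pred}(S)|\le N^2L^{1/2}$.

**Lists:** Let $u$ be a component that meets $U_j$, where block $j$ is large. To read $\operatorname{List}(u)$, probe each point of $U_j$ in that component with probability $C\ell/m_j$. Let $S_u$ be the set of pairs $(\lambda,\sigma)$ of the points found in this sample.

If $|S_u|>n^4$, the list is empty. Otherwise it consists of those $a\in\mathbb F$ for which the graph of some address in $\Phi_a$ meets $S_u$ in at least $7\ell$ points. By Lemma 3(a), $|\operatorname{List}(u)|\le|S_u|$. Each component is sampled only once, so the lists can also be regarded as drawn in advance.

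---

**Algorithm 1** Agnostic learning of $\mathcal H_F$

**Given:** $\mathcal D$, and an optimal $r$-round query algorithm for $F$.

**For** each part $U$, in parallel:

1. Probe each point of $U$ with probability $\varrho=\min\{1,C\ell w/\epsilon'\}$, and refine the points found.
2. Let $\hat G_j$ be $1/\varrho$ times the total estimated gain of the points of $U_j\cap E^+$ sampled in Step 1. Probe all of $U_j$ for the 16 small blocks with the largest $\hat G_j$, or for all small blocks if there are fewer.
3. Probe $\operatorname{Pred}(S)$ for every set $S$ of at most two points found in Step 1.
4. **For** each large block $j$ with $\mu_jw>\epsilon'/2$:
   - (a) Probe each point of $U_j$ with probability $C\ell/\mu_j$. If this sample finds nothing, skip the block. Otherwise set $\hat\kappa_j=1+(\text{number found})/\ell$.
   - (b) **If** $\hat\kappa_j\ge g$, do the following for each power of two $b\le N$. Select each layer with probability $\min\{1,C\ell^2gb/\mu_j\}$. In the selected layers, probe each point of $U_j$ with probability $\min\{1,C\ell/b\}$.
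   - (c) **Otherwise**, run the decoder of Lemma 2 with $\kappa=3C\ell\hat\kappa_j$. Its outputs are *candidate slopes* for block $j$.

**Then:**

5. Probe every tube that contains found points in two different components. Also probe every tube that contains a found point and has a candidate slope for its block.
6. Probe all points of every hypothesis that contains at least $n^7$ found points.
7. Refine all found points. **Return** the set $G$ of found points in $E^+$.

---

All sampling choices are independent. Steps 5 and 6 are each performed once, using the points found before that step.

### 4.2 Analysis: Generalization Error

Fix a part $U$. The aim is the inequality
$$\operatorname{gain}(G\cap U)\ \ge\ \operatorname{gain}(A\cap U\cap E^+)-12\epsilon'. \tag{7}$$

**Lemma 8.** *If block $j^*$ is small, or if $A\in\mathcal I$, then (7) holds w.h.p.*

*Proof.* Suppose first that $j^*$ is small, and put $G_j=\operatorname{gain}(U_j\cap E^+)$. If $\varrho<1$, the gain of any one point divided by $\varrho$ is at most $2\epsilon'/(C\ell)$. If $\varrho=1$, there is no sampling error. The Chernoff bound and the factor-two accuracy of the estimates give, w.h.p. for all $j$,
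$$G_j/4-\epsilon'\le\hat G_j\le4G_j+2\epsilon'.$$
If Step 2 chooses $j^*$, then (7) is immediate. Otherwise each of the 16 chosen blocks has $G_j\ge G_{j^*}/16-3\epsilon'/4$. Summing over them gives (7).

Now suppose that $A\in\mathcal I$, and put $A'=A\cap U\cap E$. Step 1 misses a fixed subset of $A'$ of mass more than $\epsilon'$ with probability at most $e^{-C\ell/2}$. So w.h.p. it finds a point in each of the sets $A'\setminus\operatorname{Pred}(S)$ that has mass more than $\epsilon'$, where $S\subseteq A$ and $|S|\le2$.

Suppose that more than $\epsilon'$ of the mass of $A'$ remains unprobed after Step 3. Then we can successively choose points $x_1,x_2,x_3\in A'$, all found in Step 1, with $x_i\notin\operatorname{Pred}(\{x_1,\dots,x_{i-1}\})$. This gives
$$|\mathcal I_{\{x_1,x_2,x_3\}}|<L^{-3/2}|\mathcal I|<1.$$
But that family contains $A$. So the unprobed mass is at most $\epsilon'$, and (7) follows. ∎

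**Lemma 9.** *Suppose that block $j^*$ is large, $A$ is regular for $U_{j^*}$, and $\operatorname{gain}(A\cap U)>0$. Then (7) holds w.h.p.*

*Proof.* We drop the subscript $j^*$ from $m$, $\mu$ and $\hat\kappa$, and write $N_U=\mu/m$. The at most $n^7$ exceptional components hold at most $n^7N=o(\mu)$ points of $A$. So regularity and (2) give
$$\mu/40\le|A\cap U|\le7\mu.$$
If $\mu w\le\epsilon'/2$, then $A\cap U$ has mass at most $7\epsilon'$ and (7) is trivial. Assume otherwise. We show that Step 6 probes all retained points of $A$, which implies (7).

Put $A'=A\cap U\cap E$. A point of $U\setminus E$ has gain at most $-w/2$, and any point of $U$ has gain at most $2w$. Since $A\cap U$ has positive gain,
$$|A'|\ge|A\cap U|/5\ge\mu/200. \tag{8}$$

Let $A$ come from a draw for $P$, and put $s=\operatorname{key}_F(P)$. Call a tube of slope $s$ *rich* if it contains at least $n^7$ points of $A'$. It suffices to show that Step 5 probes a rich tube.

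The set $A$ lies in at most $2gN$ tubes of slope $s$, and $2gNn^7=o(\mu)$. So at least $\mu/400$ points of $A'$ lie in rich tubes, and w.h.p. Step 4(a) finds one of them. The Chernoff bound also gives $\hat\kappa\ge|E\cap U_{j^*}|/\mu$ w.h.p.

*Case $\hat\kappa\ge g$.* For some power of two $b\ge n^7$, the tubes with between $b$ and $2b$ points of $A'$ hold at least $\mu/(400\ell)$ of its points. There are at least $\mu/(800\ell b)$ such tubes, and they occupy at least $\mu/(1600\ell bg)$ layers.

For this $b$, w.h.p. Step 4(b) selects one of these layers and finds two points of $A'$ in one of these tubes. The two points are in different components, because $A$ has at most one point per column. So Step 5 probes the tube.

*Case $\hat\kappa<g$.* We verify the hypotheses of Lemma 2. Call a component *good* if it contains at least $m/1000$ points of $A'$. By (8) and regularity, the number of good components is at least
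$$\frac{\mu/200-\mu/1000-n^7N}{6m}\ge\frac{N_U}{2000}.$$
The points of $A'$ in one component lie in distinct layers. So w.h.p., for every good $u$, the set $S_u$ contains at least $7\ell$ points of the graph of $\phi_u$.

Also w.h.p.,
$$\sum_u|S_u|\le\frac{2C\ell}{m}|E\cap U_{j^*}|+C\ell\le\kappa N_U.$$
Thus the average list size is at most $\kappa$. Since $\kappa=O(\ell n^3)$, only an $o(1)$ fraction of the components have $|S_u|>n^4$. Hence $P(u)\in\operatorname{List}(u)$ on at least a $\theta$ fraction of the components.

By Lemma 2, w.h.p. $s$ is a candidate slope. Step 5 then probes the rich tube through the point found in Step 4(a). ∎

**Theorem 10.** *With probability $1-o(1)$, Algorithm 1 returns $G$ with $\operatorname{err}(G)\le\operatorname{err}(A)+\epsilon/2$.*

*Proof.* By Lemmas 8 and 9 and a union bound, (7) holds in every part where $A$ has positive gain. In the other parts, $\operatorname{gain}(G\cap U)\ge0\ge\operatorname{gain}(A\cap U)$. Sum over the parts, and add the losses from the light points and from (6). This gives
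$$\operatorname{gain}(A)-\operatorname{gain}(G)\le24\ell^2\epsilon'+\epsilon/20+\epsilon/20<\epsilon/2.\qquad∎$$

### 4.3 Analysis: Label Complexity

**Theorem 11.** *For every nonconstant $F$ and $1\le r\le\infty$,*
$$\Lambda^{r+5}(\mathcal H_F,\epsilon/2,2\nu)=\tilde O\Big(\frac{n^{2/v}R^r(F)}{\epsilon}\Big),\qquad \Lambda(\mathcal H_F,\epsilon/2,0)=\tilde O\Big(\frac1\epsilon\Big).$$

*Proof.* Steps 1 and 4(a) probe in the first round. The decoder takes the next $r+1\ge2$ rounds. During these we also perform the first refinements and Steps 2, 3 and 4(b). Steps 5, 6 and 7 take one round each, for a total of $r+5$.

A probe costs $O(\ell)$ labels. By (5), all refinements together cost $O(N^4\ell K^2)\le L$ labels. It remains to count probes. We begin with the steps that do not involve $R^r(F)$.

- In each part, Steps 1, 2 and 4(a) use $\tilde O(KL)$ probes in expectation.
- In each part, Step 3 uses at most $(N^4+1)^2N^2L^{1/2}\le L$ probes.
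- Step 5 probes at most $2N^8$ tubes, and so at most $2N^{15}\le L$ points.
- By Lemma 4(b), applied in each block, Step 6 probes at most $|E|$ hypotheses, and so at most $N^6$ points.

Next, consider a block that passes Step 4(a). By (2), Step 4(b) uses $\tilde O(gL)$ probes in expectation, and it runs only if $\hat\kappa_j\ge g$. W.h.p. every list costs $O(\ell L)$ probes to read. By Lemma 2, either branch therefore costs
$$\tilde O\big(\hat\kappa_j\,n^{2/v}R^r(F)\,L\big). \tag{9}$$

We have $\mathbb E\hat\kappa_j\le1+C|E\cap U_j|/\mu_j$. The blocks in Step 4 satisfy $\mu_jw>\epsilon'/2$. So (2) and (5) give
$$\sum_j\frac{|E\cap U_j|}{\mu_j}\le\frac{2\,\mathcal D(E\setminus A)}{\epsilon'}+\frac{2|A|}K\le\frac{32\nu}{\epsilon'}+2n^5=\tilde O(K).$$
Summing (9) over blocks and parts bounds the expected cost by $\tilde O(n^{2/v}R^r(F)KL)$. Stop the algorithm at ten times this bound. By Markov's inequality and Theorem 10, it still succeeds with probability at least $3/4$.

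In the realizable case, $E\subseteq A$. At most one block per part then passes Step 4(a), and it has $\mathbb E\hat\kappa_j=O(n^5)$. Its cost (9) is $\tilde O(n^7L)\le KL$, which gives the second bound. ∎

Taking $v=\log_2n$ in Theorems 7 and 11 gives the main result.

**Corollary 12.** *For every sufficiently large power of two $n$, there are $\epsilon,\nu$ with $\log(1/\epsilon)=\Theta(\log^2n)$ for which the following holds. Every nonconstant $F:\{0,1\}^n\to\{0,1\}$ has a finite class $\mathcal H_F$ with*
$$\Omega\Big(\frac{R(F)}\epsilon\Big)\ \le\ \Lambda(\mathcal H_F,\epsilon,\nu)\ \le\ \frac{R(F)}\epsilon\,\operatorname{polylog}(n).$$

## 5 Consequences for Covers and Epochs

In this section $v$ is constant, so $1/\epsilon=n^{\Theta(1)}$.

### 5.1 Local Covering Numbers

**Corollary 13.** *There is an absolute constant $c>0$ with the following property. For infinitely many $\epsilon\to0$, there are a noise bound $\nu$ and two classes $\mathcal H,\mathcal H'$ on one finite domain such that:*

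1. *the values of $\log\mathcal N^*$ for the two classes differ by at most $\log(1/\epsilon)$, at every scale $\alpha$ and level $e$;*
2. *their VC dimensions are within a factor $O(\log(1/\epsilon))$, and both star numbers are $\Omega(1/\epsilon)$;*
3. *both have realizable label complexity $1/\epsilon$ at accuracy $\epsilon$, up to factors polylogarithmic in $1/\epsilon$;*
4. *$\Lambda(\mathcal H',\epsilon,\nu)\ge\epsilon^{-c}\,\Lambda(\mathcal H,\epsilon,\nu)$.*

*Proof.* Take $v=4$. Let $F$ be the first input bit and let $F'$ be parity, so that $R(F)=1$ and $R(F')=n$. The first three claims follow from Theorems 5 and 11. By Theorems 7 and 11, the ratio of the agnostic label complexities is at least $n^{1/2}/\operatorname{polylog}(n)$. ∎

Consider any formula in $\log\mathcal N^*$, $d$, $\min\{\mathfrak s,1/\epsilon\}$ and the realizable label complexity at accuracy $\epsilon$. Suppose it changes by only polylogarithmic factors under the differences allowed in items 1–3. Then it cannot give the agnostic label complexity of every class up to polylogarithmic factors. Lower bounds in terms of local covers can still be valid, but bounds of this form cannot always be attained.

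### 5.2 The Number of Epochs

The algorithm of [Covers 14] fixes its query region at the start of each epoch, so it uses $O(\log(1/\epsilon))$ rounds. The same is true of the experimental design method of [Katz-Samuels, Zhang, Jain, Jamieson 21]. The next result applies to every algorithm of this form, however it chooses its queries within an epoch or reuses earlier labels.

**Corollary 14.** *There is an absolute constant $c>0$ with the following property. For infinitely many $\epsilon\to0$ and every integer $1\le r\le\epsilon^{-c}$, there are a finite class $\mathcal H$ and a noise bound $\nu$ with*
$$\Lambda^r(\mathcal H,\epsilon,\nu)\ \ge\ \epsilon^{-c}\,\Lambda^{r+7}(\mathcal H,\epsilon,\nu).$$

*Proof.* Take $v=16$, let $n$ be a power of four, and suppose $r\le n^{1/8}$. Let $F$ be pointer chasing through $r+2$ tables of $\sqrt n$ entries each. Each entry points to an entry of the next table, except in the last table, whose entries are bits. The value of $F$ is the bit reached from the first entry of the first table. The input fits in $n$ bits, and $R^{r+2}(F)=O(r\log n)$.

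We recall the standard lower bound for $r+1$ rounds. Fill the tables with independent random entries. Then overwrite them along an independent random path that ends in a random bit.

Compare the real execution with one in which round $i$ sees the overwritten entries only in tables $1,\dots,i$. In that execution, a query in round $i$ to a later table meets the path with probability $1/\sqrt n$, and the final bit is never seen. The two executions agree unless such a meeting occurs. So an algorithm with $t$ queries succeeds with probability at most $1/2+t/\sqrt n$. Hence $R^{r+1}(F)\ge\sqrt n/6$.

Theorems 7 and 11 now give $\Lambda^r=\Omega(n^{1/2}/\epsilon)$ and $\Lambda^{r+7}=\tilde O(n^{1/4}/\epsilon)$. ∎

### 5.3 Larger Gaps and Natural Classes?

The dependence of the classes on $\epsilon$ in Corollary 13 is unavoidable. For a fixed VC class, the bounds quoted in Section 2.1 already match up to logarithms as $\epsilon\to0$.

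The exponent $c$ obtained here is very small, and we have not tried to optimize it. The construction also takes $\nu/\epsilon$ to be a positive power of $1/\epsilon$, so it says nothing about the regime $\nu=O(\epsilon)$. We do not know the largest possible gaps, or whether similar ones occur for geometric classes.
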